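# How Much Discrete Confounding Can Multiple Treatments and Outcomes Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

When several treatments and outcomes share an unobserved confounder, some of them can serve as proxies for the others, provided that a treatment–outcome edge is missing and the proxies are complete. This leaves open how much confounding such data can remove. We answer the question for discrete models with generic parameters: $I\ge2$ treatments and $J$ outcomes with $q$ levels each, and a confounder with $k$ states. For every bipartite graph, we give each outcome an explicit *capacity*. When $k$ is below it, the observed law determines $k$, the parents of the outcome, and all effects on it, among faithful models with any graph and any number of states. When $k$ is above it, no effect of a parent is identified even with the graph and $k$ known, and no missing edge into the outcome can be certified. These statements hold up to a factor polynomial in $q,I,J$ for every outcome. For fixed $q$ and $I+J\to\infty$, they hold up to a factor $1+o(1)$ for all but $O(\log(I+J))$ outcomes. Identification needs no missing edge, and it can hold for some outcomes when the model as a whole is unidentified.

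## 1 Introduction

Unobserved confounding is the main obstacle to estimating treatment effects from observational data. One remedy is to use other variables that the confounder affects. These may be designated proxies (Miao et al., 2018), additional treatments (Wang & Blei, 2019), or additional outcomes (Zhou et al., 2020).

Wu et al. (2023) combined the last two ideas in the setting of *multiple treatments and multiple outcomes*. Their example is an intensive care unit, where several drugs are given and several health indicators are recorded. They observed that a missing edge from a drug to an indicator can supply two proxies for another effect, and they proposed a test to find such edges.

However, a proxy argument uses only part of the model. It does not apply when every treatment affects every outcome, or when the confounder has more states than a proxy has levels. It is then unclear whether the effect is unidentified or the method is inadequate. We therefore ask, for a given graph and outcome, how many confounder states *any* method can remove.

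For discrete variables and generic parameters, the answer is given by a counting rule. For each subset of outcomes, subtract the number of model parameters from the number of cells in the joint table of those outcomes and the treatments. Up to the margins in our theorems, an outcome is identified exactly when it belongs to the subset with the largest positive surplus. With $q$-level variables, the threshold for $Y_j$ is within a polynomial factor of $q^{\kappa_j}$, where

$$
\kappa_j=\max_{C\ni j}\Big(|C|-1+\min_{l\in C}m_l\Big). \tag{1}
$$

Here $C$ ranges over sets of outcomes, and $m_l$ is the number of missing edges into $Y_l$. Thus one more outcome is worth about as much as one more missing edge into every outcome.

**Contributions.** For generic discrete models with at least two treatments:

1. We locate the identification threshold of every outcome in every bipartite graph, up to a polynomial factor (Theorem 4.2).
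2. We locate it up to a factor $1+o(1)$ for all but logarithmically many outcomes, when $q$ is fixed and $I+J\to\infty$ (Theorem 4.3).
3. We show that, under faithfulness, the same threshold decides whether missing edges can be certified (Section 4.2).
4. We give a root-$n$ estimator in the identified range that needs neither the graph nor $k$ (Theorem 5.1).

## 2 Related works

**Causal Inference with Multiple Treatments or Outcomes.** Shared confounding among treatments does not identify effects by itself (D'Amour, 2019). Wang & Blei (2021) and Miao et al. (2022) add null treatments or auxiliary variables. Zhou et al. (2020) use parallel outcomes and an assumption that aligns latent states across treatment arms. With both kinds of multiplicity, Wu et al. (2023) give sufficient conditions, and Kang et al. (2023) derive bounds in a factor model. We obtain matching conditions for identification and non-identification.

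**Causal Inference with Discrete Confounders.** Our model is a mixture of Bayesian networks. Generic identifiability of such mixtures is studied by Allman et al. (2009, 2015), and Saha et al. (2026) apply mixture learning to categorical confounders. For the empty graph, identifiability is known almost up to the parameter count (Bocci et al., 2014). For maximum degree $\Delta$, Gordon et al. (2023) use a known graph with at least order $\Delta^4$ vertices. Mazaheri et al. (2023) recover the Markov equivalence class from order $\Delta^3\log k$ variables when $k$ is known. These are sufficient conditions that concern the whole model. **In contrast**, we allow dense graphs, treat each outcome separately, and prove a converse for the effects themselves.

**Secant Varieties.** Several of our tools come from this literature. The second-order uniqueness criterion follows Chiantini et al. (2014). Packing tangent spaces with codes is due to Catalisano et al. (2002), and splitting along a tensor factor is used by Abo et al. (2009). Lemma C.4 extends the stationarity argument of Taveira Blomenhofer & Casarotti (2023), who credit Ådlandsvik and Nenashev. We apply it repeatedly to subspaces of different types in a reducible representation. The invariant subspaces that appear tell us which outcomes are lost.

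## 3 Multiple treatments and multiple outcomes

**Problem setup & Notations.** We observe treatments $\mathbf A=(A_1,\dots,A_I)$ and outcomes $\mathbf Y=(Y_1,\dots,Y_J)$, with $I\ge2$. Each takes values in $\{0,\dots,q-1\}$, where $q\ge2$. Write $[m]=\{1,\dots,m\}$. A bipartite graph $G$ gives $Y_j$ the parents $\mathrm{pa}(j)\subseteq[I]$. Its missing edges are $E_j=[I]\setminus\mathrm{pa}(j)$, and $m_j=|E_j|$. For $C\subseteq[J]$, the graph $G_C$ keeps all treatments and the outcomes in $C$.

**Assumption 3.1 (Shared confounding).** There is an unobserved $U\in[k]$ with $w_u=\mathbb P(U=u)>0$, and the causal model factorizes as

$$
\mathbb P(\mathbf a,\mathbf y)=\sum_{u=1}^k w_u\prod_{i=1}^I\mathbb P(a_i\mid u)\prod_{j=1}^J\mathbb P(y_j\mid\mathbf a_{\mathrm{pa}(j)},u).
$$

This is the structural model of Wu et al. (2023) with discrete variables and no covariates. The conditional tables are unrestricted, so all interactions with $U$ are allowed. A *model* consists of a pair $(G,k)$, weights, and tables. Our target, for $S\subseteq[I]$, is

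$$
\mathbb E[Y_j\mid\mathrm{do}(\mathbf a_S)]=\sum_u w_u\sum_{\mathbf a_{-S}}\mathbb P(\mathbf a_{-S}\mid u)\,\mathbb E[Y_j\mid\mathbf a_{\mathrm{pa}(j)},u]. \tag{2}
$$

Every law is produced by the empty graph with $U=(\mathbf A,\mathbf Y)$. Some restriction is therefore needed when $G$ and $k$ are unknown. We use the analogue of ordinary faithfulness, with polynomial constraints in place of conditional independences. Let $\mathcal V(G,k)$ be the Zariski closure of the set of multiples of observed laws of $(G,k)$.

**Definition 3.2 (Faithfulness).** A model is *faithful* if, for every $C\subseteq[J]$, its law of $(\mathbf A,\mathbf Y_C)$ lies in a set $\mathcal V(G',k')$ only when $\mathcal V(G_C,k)\subseteq\mathcal V(G',k')$.

**Assumption 3.3 (Genericity).** The true parameters lie outside a proper algebraic subset that depends only on $q$, $G$ and $k$.

The subset is specified in Appendix B. It has Lebesgue measure zero. Generic models are faithful and have strictly positive tables.

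## 4 Identifiability

### 4.1 Identification without proxies

Call a model an *alternative* if it has the true observed law.

**Definition 4.1.** The outcome $Y_j$ is **identified** if every faithful alternative, and every alternative with graph $G$ and at most $k$ states, has the true $k$, the true $\mathrm{pa}(j)$, and the true law of $(U,\mathbf A,Y_j)$ up to relabeling $U$. All effects (2) on $Y_j$ are then determined.

The outcome $Y_j$ is **unidentified** if both of the following hold.

- **(a)** For every $S$ that meets $\mathrm{pa}(j)$ and every $\mathbf a_S$, the values of (2) among faithful alternatives with the true $G$ and $k$ contain an open interval. The same holds for each contrast between $\mathbf a_S$ and an $\mathbf a'_S$ that differs from it at a parent.
- **(b)** For every $i\in E_j$, some faithful alternative with $k$ states gives $A_i$ a nonzero average direct effect on $Y_j$.

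Let $\Lambda=8IJ$ if $q=2$, and $\Lambda=q^5(IJ)^3$ otherwise.

**Theorem 4.2.** *Suppose Assumptions 3.1 and 3.3 hold. For every $G$ and $j$:*

*(i) if $k\le q^{\kappa_j}/\Lambda$, then $Y_j$ is identified;*

*(ii) if $k>q^{\kappa_j}$, then $Y_j$ is unidentified.*

To find the leading constant, we count cells and parameters. Put

$$
\delta_0=1+I(q-1),\qquad \delta_l=(q-1)q^{I-m_l},\qquad N_C=q^{I+|C|},\qquad D_C=\delta_0+\sum_{l\in C}\delta_l .
$$

The table of $(\mathbf A,\mathbf Y_C)$ has $N_C$ cells, and each latent state contributes $D_C$ parameters to it.

Order the subsets of $[J]$ by strict inclusion $\prec$. Adjoin a least element $\bot\prec\emptyset$, which stands for discarding the treatments too. Set $N_\bot=D_\bot=0$, and read $C\setminus\bot$ as $C\cup\{0\}$. The *capacity* of $Y_j$ is

$$
K_j=\max_{C\ni j}\ \min_{B\prec C}\ \frac{N_C-N_B}{D_C-D_B}. \tag{3}
$$

Taking $B=C\setminus\{l\}$ gives the ratio $q^{|C|-1+m_l}$. Every ratio is at least $(1-1/q)N_C/D_C$. Hence

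$$
\frac{q^{\kappa_j}}{I+J+1}\le K_j\le q^{\kappa_j}. \tag{4}
$$

**Theorem 4.3 (Sharp threshold).** *Suppose Assumptions 3.1 and 3.3 hold, and that*

$$
\varepsilon_j:=10\,q^2(I+J)^2\sqrt{q^{m_j}/K_j}\le1 .
$$

*(i) If $k\le(1-\varepsilon_j)K_j$, then $Y_j$ is identified.*

*(ii) If $k\ge(1+\varepsilon_j)K_j$, then $Y_j$ is unidentified.*

**Remark 4.4.** Let $J_j$ be the number of outcomes with no more parents than $Y_j$. By (1) and (4), $K_j/q^{m_j}\ge q^{J_j-1}/(I+J+1)$. For fixed $q$ and $I+J\to\infty$, we thus have $\varepsilon_j\to0$ whenever $J_j\ge6\log_q(I+J)$. In any graph, at most $6\log_q(I+J)$ outcomes fail this condition.

**Remark 4.5.** Define the surplus $s(C)=N_C-kD_C$, with $s(\bot)=0$. Then $k<K_j$ if and only if $j$ belongs to every maximizer of $s$. Indeed, at a minimal maximizer $C\ni j$, all ratios in (3) exceed $k$. Conversely, suppose all ratios at some $C\ni j$ exceed $k$. Then $s(C)>0$, and for any set $B\not\ni j$, supermodularity gives

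$$
s(B\cup C)\ge s(B)+s(C)-s(B\cap C)>s(B).
$$

To maximize $s$, it suffices to sort the outcomes by their number of parents and compare initial segments.

### 4.2 Identifying missing edges

The *null-proxy* assumption of Wu et al. (2023) asserts that certain edges are missing, and they propose to check it from data. Theorems 4.2 and 4.3 say when this is possible in generic discrete models. In the identified range, all faithful alternatives agree on the edges into $Y_j$. In the unidentified range, each missing edge into $Y_j$ is present in some faithful alternative with exactly the same observed law. No test can separate the two models.

Both directions come from the derivative of the observed law with respect to the parameters. Below the capacity, the latent states contribute independent directions on a suitable set of outcomes. A second-order condition then gives global uniqueness, even across graphs. Above the capacity, the directions span every perturbation that vanishes when $Y_j$ is summed out. A change in an effect can then be offset exactly.

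## 5 Estimation

Given $n$ i.i.d. samples, go through the sets $C\ni j$ in a fixed order.

1. Keep each pair $(G',k')$ on $(\mathbf A,\mathbf Y_C)$, with $k'\le N_C$, that fits the empirical table within Euclidean distance $n^{-1/3}$.
2. Among these, keep the pairs with the smallest $\dim\mathcal V(G',k')$.
3. If a remaining pair is *rigid*, fit it by minimum distance, report (2), and stop. Rigidity is the rank condition of Definition B.1.

If no set $C$ yields a rigid pair, abstain.

**Theorem 5.1.** *Fix a model satisfying Assumptions 3.1 and 3.3. With probability tending to one, the procedure either abstains or returns the true $k$ and $\mathrm{pa}(j)$. Under the conditions of Theorem 4.2(i) or 4.3(i), the probability of abstaining tends to zero. In that case, $\sqrt n$ times the estimation error of (2) converges to a centered normal law.*

## 6 Examples

**No missing edge.** Let $q=2$ and let $G$ be complete, so that the null-proxy assumption fails. Formula (3) gives

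$$
K_j=\min\Big\{\frac{2^J}{J+(I+1)2^{-I}},\ \frac{2^J-1}{J}\Big\}.
$$

When $J/\log I\to\infty$, the threshold is $(1+o(1))2^J/J$. Two treatments suffice. With only one, latent labels could be permuted separately in each arm.

**Equal numbers of parents.** If $m_l=m$ for all $l$, then $\kappa_j=J-1+m$. With boundedly many parents and fixed $q$, the threshold is within a polynomial factor of $q^{I+J}$. In comparison, a single complete proxy requires $k\le q$. Pooling the other variables into two disjoint complete proxies requires $k\le q^{(I+J-2)/2}$.

**Different capacities.** Let $q=2$, $I=40$ and $J=20$. Suppose ten outcomes have five parents each, and ten have all forty. Then $\kappa_j=44$ in the first group and $\kappa_j=19$ in the second. For $2^{19}<k\le2^{31}$, every outcome in the first group is identified and every outcome in the second is unidentified. Throughout this range, the full model has more parameters than its table has cells.

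## 7 Conclusions and Discussions

In generic discrete models, each outcome has its own capacity for removing a shared confounder. Up to the stated margins, this number governs both the identification of effects and the discovery of missing edges. Missing edges raise the capacity, but enough outcomes can take their place.

**Limitation and Future Works.** We do not cover continuous variables, and binning continuous treatments need not preserve Assumption 3.1. The leading constant is not determined for the logarithmically many outcomes excluded in Remark 4.4. The estimator uses exhaustive search, and its guarantee is pointwise. Its variance may be very large, so finite-sample and computational thresholds remain open.

## References

- H. Abo, G. Ottaviani, C. Peterson. Induction for secant varieties of Segre varieties. *Trans. AMS*, 2009.
- E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
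- E. Allman, J. Rhodes, E. Stanghellini, M. Valtorta. Parameter identifiability of discrete Bayesian networks with hidden variables. *J. Causal Inference*, 2015.
- J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
- C. Bocci, L. Chiantini, G. Ottaviani. Refined methods for the identifiability of tensors. *Ann. Mat. Pura Appl.*, 2014.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- M. V. Catalisano, A. Geramita, A. Gimigliano. Ranks of tensors, secant varieties of Segre varieties and fat points. *Linear Algebra Appl.*, 2002.
- L. Chiantini, G. Ottaviani, N. Vannieuwenhoven. An algorithm for generic and low-rank specific identifiability of complex tensors. *SIAM J. Matrix Anal. Appl.*, 2014.
- A. D'Amour. On multi-cause causal inference with unobserved confounding: counterexamples, impossibility, and alternatives. arXiv:1902.10286, 2019.
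- S. Gordon, B. Mazaheri, Y. Rabani, L. Schulman. Causal inference despite limited global confounding via mixture models. *CLeaR*, 2023.
- S. Kang et al. Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252, 2023.
- B. Mazaheri, S. Gordon, Y. Rabani, L. Schulman. Causal discovery in mixtures of populations. arXiv:2311.07454, 2023.
- W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.
- W. Miao, W. Hu, E. Ogburn, X.-H. Zhou. Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA*, 2022.
- A. Saha, S. Bates, D. Shah. Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006, 2026.
- A. Taveira Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.
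- Y. Wang, D. Blei. The blessings of multiple causes. *JASA*, 2019.
- Y. Wang, D. Blei. A proxy variable view of shared confounding. *ICML*, 2021.
- Y. Wu, M. Liu, J. Yan, Y. Fu, S. Wang, Y. Wang, X. Sun. The blessings of multiple treatments and outcomes in treatment effect estimation. arXiv:2309.17283, 2023.
- Y. Zhou, D. Tang, D. Kong, L. Wang. The promises of parallel outcomes. arXiv:2012.05849, 2020.

# Appendix

## A Preliminaries

### A.1 Notation

Put $d=q(I+J)\ge6$. Fix an outcome set $C$, and write $N=N_C$ and $D=D_C$.

Let $\vartheta$ denote the tables of one latent state. We allow real entries, subject to each conditional distribution summing to one. Let $x(\vartheta)\in\mathbb R^N$ be the resulting joint table. With unconstrained real weights, define

$$
\Phi(\theta)=\sum_{u=1}^k w_u\,x(\vartheta_u),\qquad \theta=(w_u,\vartheta_u)_{u\le k}\in\mathbb R^{kD}.
$$

A property holds *in general position* if it holds on a nonempty Zariski-open set. Finitely many such properties hold together at some point with positive weights and tables. A matrix with polynomial entries attains its maximal rank in general position.

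Let $V_C=(\mathbb R^q)^{\otimes C}$ and $V_\bot=0$. Let $\mathcal A$ be the set of treatment vectors, so that $\mathbb R^N=\mathbb R^{\mathcal A}\otimes V_C$. For $B\preceq C$, let $\pi_B:V_C\to V_B$ be marginalization, and let $\Pi_B=\mathrm{id}\otimes\pi_B$.

A *product vector* is a tensor $r=\bigotimes_l r_l$ whose factors each sum to one. For $B\subseteq C$, let $W_B(r)$ be the span of the tensors obtained by replacing the factors in $B$ with vectors of sum zero. Then $V_C=\bigoplus_BW_B(r)$. Write

$$
W_0=W_\emptyset,\qquad W_l=W_{\{l\}},\qquad O=W_0\oplus\bigoplus_{l\in C}W_l,\qquad W^{(2)}=\bigoplus_{|B|=2}W_B .
$$

We use the same notation for product vectors $\alpha\in\mathbb R^{\mathcal A}$. At a point mass, $O$ and $O\oplus W^{(2)}$ are the coordinate subspaces of the Hamming balls of radius one and two.

Define

$$
L_0(\alpha,r)=O(\alpha)\otimes r,\qquad L_l(\alpha,r)=(\mathbb R^q)^{\otimes\mathrm{pa}(l)}\otimes\alpha_{E_l}\otimes W_l(r),\qquad L=\bigoplus_{l\in C\cup\{0\}}L_l .
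$$

Each $L_l$ has dimension $\delta_l$ and a basis that is polynomial in $(\alpha,r)$.

Consider a state with nonzero weight and positive law $\alpha\otimes r$. The derivatives of $\Phi$ in its weight and treatment tables span $L_0$. The derivatives in its table for $Y_l$ span $L_l$.

### A.2 Standard results

**Real algebraic geometry** (Bochnak et al., 1998, Chapters 2, 3 and 9). A semialgebraic set has the same dimension as its Zariski closure. The Zariski closure of a polynomial image of $\mathbb R^s$ is irreducible, and its dimension is the maximal rank of the derivative. The points of rank less than $r$ have an image of dimension less than $r$. Proper algebraic subsets of an irreducible set, including its singular locus, have smaller dimension. Away from that locus, the set is a smooth manifold of full dimension.

**Rounding** (Beck & Fiala, 1981). Suppose each element of a finite set lies in at most $d$ members of a set system. Any real weights on the elements can be rounded up or down to integers so that the total on each member changes by at most $d$.

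**Codes.** There is a $q$-ary code of length $s$ and distance at least four with at least $q^s/\lambda(s)$ words. The Gilbert bound gives $\lambda(s)=(qs)^3$. For $q=2$ we use $\lambda(s)=4s$, from shortened extended Hamming codes. Note that $\Lambda=\lambda(I)\lambda(J)/q$.

## B Regularity condition

**Definition B.1.** A point $\theta$ is *rigid* if:

- **(R1)** $d\Phi_\theta$ is injective;
- **(R2)** for each $u$, the only $\xi$ with $d^2x_{\vartheta_u}(\xi,\zeta)\in\operatorname{im}d\Phi_\theta$ for all $\zeta$ is $\xi=0$.

A pair $(G_C,k)$ is rigid if it has a rigid point.

Conditions (R1) and (R2) for $u=1$ together say that the linear map

$$
(\xi,(v_\zeta)_\zeta)\mapsto\big(d^2x_{\vartheta_1}(\xi,\zeta)-d\Phi_\theta v_\zeta\big)_\zeta
$$

is injective, where $\zeta$ runs over a basis. This is a Zariski-open condition. By symmetry, it suffices to check (R2) for one state at one point satisfying (R1). Rigidity passes to smaller $k$. A rigid pair has $\dim\mathcal V=kD$, and $kD<N$ by (R2).

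For $C^*\preceq[J]$, the *outer parameters* are the tables of the outcomes outside $C^*$. If $C^*=\bot$, all parameters are outer. Changing them does not change $\Pi_{C^*}\Phi$.

**Definition B.2.** The pair $(G,k)$ is *$j$-saturated* if, for some $C^*\not\ni j$ and some point with $k-1$ states, the derivatives in the outer parameters span $\ker\Pi_{C^*}$.

Saturation passes to larger $k$.

We now specify Assumption 3.3. For each $C$ there are finitely many sets $\mathcal V(G',k')$, since $k'\ge N$ gives $\mathbb R^N$. For each such $\mathcal V\ne\mathbb R^N$, let $\mathcal B(\mathcal V)$ be the Zariski closure of the union of:

- the singular locus of $\mathcal V$;
- for each pair with closure $\mathcal V$, the image of the points where the derivative has rank less than $\dim\mathcal V$;
- for each rigid pair with closure $\mathcal V$, the image of the points that are not rigid or have a zero weight or table entry.

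By Section A.2, $\dim\mathcal B(\mathcal V)<\dim\mathcal V$. Put $\mathcal B(\mathbb R^N)=\emptyset$.

A model is *generic* if it is positive and faithful, its law of $(\mathbf A,\mathbf Y_C)$ avoids $\mathcal B(\mathcal V(G_C,k))$ for every $C$, and it satisfies the finitely many rank conditions in the proof of Lemma C.2. Each requirement removes a proper algebraic set that is invariant under common scaling of the weights. These sets therefore remain proper when $\sum_uw_u=1$.

## C Identification

### C.1 Rigidity and saturation

**Lemma C.1.** *Suppose two models have the same closure $\mathcal V$ and the same law $z\notin\mathcal B(\mathcal V)$, and the first has a rigid pair. Then they have the same graph, number of states and parameters, up to relabeling. Consequently, if $(G_C,k)$ is rigid and $j\in C$, then $Y_j$ is identified at every generic model.*

*Proof.* Write $z=\Phi(\theta)=\Phi'(\theta')$. Near $z$, the set $\mathcal V$ is a manifold. The map $\Phi$ is a local diffeomorphism onto it at $\theta$, and $\Phi'$ is a submersion onto it at $\theta'$. So $F=\Phi^{-1}\circ\Phi'$ is a submersion near $\theta'$, with positive and rigid values. Regard $w_u$, $\vartheta_u$ and $x_u=x(\vartheta_u)$ as functions of the primed parameters through $F$. Then

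$$
\sum_vw'_vx'_v=\sum_uw_ux_u,\qquad \operatorname{im}d\Phi'=\operatorname{im}d\Phi=:T. \tag{5}
$$

*Step 1: the tables do not depend on the primed weights.* Varying a nonzero weight $w'_v$ leaves $\operatorname{im}d\Phi'$ unchanged. Thus $dx_{\vartheta_u}(\zeta)$ stays in a fixed space $T$. Differentiating gives $d^2x_{\vartheta_u}(\partial\vartheta_u/\partial w'_v,\zeta)\in T$ for all $\zeta$. By (R2), $\partial\vartheta_u/\partial w'_v=0$. Differentiating (5) in $w'_v$ now gives

$$
x'_v=\sum_uc_{vu}x_u,\qquad c_{vu}=\partial w_u/\partial w'_v. \tag{6}
$$

The $x_u$ are linearly independent by (R1), so $w_u=\sum_vw'_vc_{vu}$.

*Step 2: each $u$ belongs to one $v$.* Differentiate (6) in a parameter of a primed state other than $v$. The left side gives zero, so (R1) implies $c_{vu}\,\partial\vartheta_u=0$. If $c_{vu}\ne0$ for two values of $v$ at some point, then $d\vartheta_u=0$ there. This is impossible because $F$ is a submersion. Since $w_u\ne0$, exactly one $v$ has $c_{vu}\ne0$, and this $v$ is locally constant. We obtain a partition of $[k]$ into nonempty sets $U_v$ such that, near $\theta'$,

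$$
w'_vx'_v=\sum_{u\in U_v}w_ux_u .
$$

*Step 3: the parts are singletons.* The $(A_1,A_2)$ marginal of the left side is a matrix of rank one. If $|U_v|\ge2$, that marginal of the right side has rank at least two in general position. Since $F$ is an open map, $|U_v|=1$.

Hence the weights and the laws of the states agree up to relabeling, throughout a neighborhood. These laws are positive, so they determine the tables. If one graph had an edge that the other lacks, an open set of its tables would be constant in that parent. This is impossible, so the graphs agree.

For the consequence, restrict an alternative to $(\mathbf A,\mathbf Y_C)$, and let $\mathcal V'$ be its closure. Faithfulness of the truth gives $\mathcal V(G_C,k)\subseteq\mathcal V'$. The reverse inclusion holds if the alternative is faithful, or if it has graph $G$ and at most $k$ states. Now apply the first part. ∎

**Lemma C.2.** *If $(G,k)$ is $j$-saturated, then $Y_j$ is unidentified at every generic model.*

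*Proof.* Let $\psi$ be an effect or contrast in Definition 4.1(a). We claim that, in general position, the derivative of $(\Phi,\psi)$ in the outer parameters maps onto $\ker\Pi_{C^*}\times\mathbb R$.

It suffices to find one such point. Take the first $k-1$ states from Definition B.2. Give the last state weight one and positive treatment tables, except that $\mathbb P(A_i=a_i\mid U=k)=0$ for one $i\in S\cap\mathrm{pa}(j)$. In this state, move mass from $Y_j=0$ to $Y_j=1$ at one parent configuration that agrees with $\mathbf a_S$. This changes $\psi$ at a nonzero rate and leaves $\Phi$ fixed, which proves the claim.

We include in genericity these finitely many rank conditions, and the condition that the outer derivative of $\Phi$ maps onto $\ker\Pi_{C^*}$. By the submersion theorem, every value near $\psi(\theta)$ is attained by a nearby positive model with the same law. Faithfulness depends only on the law and the closures, so these models are faithful. This proves (a).

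For (b), move mass $s$ from $Y_j=0$ to $Y_j=1$ whenever $A_i=0$, in every state. The law changes by an element of $\ker\Pi_{C^*}$. For small $s$, the implicit function theorem restores it by adjusting the outer parameters of $G$. Those adjustments do not involve $A_i$ in the table of $Y_j$. The direct effect of $A_i=0$ against $A_i=1$ is therefore $s$.

It remains to check faithfulness of this alternative. Let $G^+$ be its graph. For generic $\theta$, the set $\mathcal V(G,k)$ contains an open subset of $\Phi(\theta)+\ker\Pi_{C^*}$, and hence all of it. By continuity this holds for every $\theta$. Each law of $(G^+,k)$ lies in one of these affine spaces, so $\mathcal V(G^+,k)=\mathcal V(G,k)$. Marginalizing and taking closures gives the same equality for every $C$. The alternative is thus faithful. ∎

**Lemma C.3.** *Let $|C|\ge2$, and let $(\alpha_u,r_u)_{u\le k}$ be positive product vectors. Suppose $T=\sum_uL(\alpha_u,r_u)$ is a direct sum, and*

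$$
\big(\mathbb R^{\mathcal A}\otimes W^{(2)}(r_1)\big)\cap\big(T+\mathbb R^{\mathcal A}\otimes O(r_1)\big)=0,\qquad \big(W^{(2)}(\alpha_1)\otimes r_1\big)\cap T=0. \tag{7}
$$

*Then $(G_C,k)$ is rigid.*

*Proof.* Take unit weights. Directness gives (R1). Write a direction $\xi$ at the first state as relative changes $g_v$ of the tables, one for each observed variable $v$. Each $g_v$ has conditional mean zero. Let $\zeta$ change only the table of one variable $v'$, by a nonzero relative change $h$ that depends on that variable alone. Then

$$
d^2x(\xi,\zeta)=(\alpha_1\otimes r_1)\cdot h\cdot\sum_{v\ne v'}g_v ,
$$

where products are pointwise. Suppose this always lies in $T$.

First take $v'=Y_l$. The treatment terms lie in $\mathbb R^{\mathcal A}\otimes O(r_1)$. The term of another outcome $Y_{l'}$ lies in $\mathbb R^{\mathcal A}\otimes W_{\{l,l'\}}(r_1)$, so it vanishes by (7). As $|C|\ge2$, all outcome components of $\xi$ vanish.

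Next take $v'=A_i$. The remaining terms lie in the spaces $W_{\{i,i'\}}(\alpha_1)\otimes r_1$, and they too vanish by (7). As $I\ge2$, we get $\xi=0$. ∎

### C.2 Proof of Theorem 4.2

**Part (i).** Let $C$ attain (1), and put $m=\min_{l\in C}m_l$. First assume $|C|\ge2$.

Take distance-four codes with $k_Y\ge q^{|C|}/\lambda(J)$ outcome words and $k_A$ treatment words, where $q^m/\lambda(I)\le k_A\le q^m$. The sums

$$
W^{(2)}(r_1)+\sum_{t\le k_Y}O(r_t),\qquad W^{(2)}(\alpha_1)+\sum_{s\le k_A}O(\alpha_s)
$$

are direct when the vectors are point masses at the code words. They are therefore direct in general position. Since $k_A\le q^{m_l}$, the marginals $(\alpha_{s,E_l})_s$ are also linearly independent in general position, for each $l\in C$. Choose positive vectors with all these properties.

Use the $k_Ak_Y$ states $(\alpha_s,r_t)$. The spaces $\mathbb R^{\mathcal A}\otimes W_l(r_t)$, for $l\in C\cup\{0\}$ and $t\le k_Y$, are independent. Inside each of them, the spaces $L_l(\alpha_s,r_t)$ are independent over $s$. So $T$ is a direct sum. The two displayed sums give (7). Lemma C.3 yields rigidity for $k_Ak_Y\ge q^{\kappa_j}/\Lambda$ states.

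Now let $C=\{j\}$, so that $\kappa_j=m_j$. If $m_j\le2$, then $q^{m_j}/\Lambda<1$ and there is nothing to prove. Otherwise $I\ge3$, and a treatment in $E_j$ is isolated in $G_C$. Regard it as a second outcome with no parents, which does not change $\Phi$. The construction with $k_Y=1$ gives rigidity for at least $q^{m_j-1}/\lambda(I)\ge q^{m_j}/\Lambda$ states.

In both cases Lemma C.1 applies.

**Part (ii).** We have $k-1\ge q^{\kappa_j}$. Start from $C=[J]$. While $j\in C$, formula (1) provides $l\in C$ with $q^{|C|-1+m_l}\le k-1$; remove it. Let $C^*\not\ni j$ be the final set.

Take $k-1$ positive product states in general position. When $l$ is removed from $C$, the vectors $\alpha_{u,E_l}\otimes r_{u,C\setminus\{l\}}$ span their ambient space, which has dimension $q^{|C|-1+m_l}$. Hence $\sum_uL_l(\alpha_u,r_u)$ maps onto $\ker\Pi_{C\setminus\{l\}}/\ker\Pi_C$. Taken over all removals, these spaces span $\ker\Pi_{C^*}$. So $(G,k)$ is $j$-saturated, and Lemma C.2 applies. ∎

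### C.3 Proof of Theorem 4.3

We reduce the problem to one for each value of the treatments. An *item* is a set $\Gamma\subseteq C\cup\{0\}$. At a product vector $r$, called its position, it has the space $\bigoplus_{l\in\Gamma}W_l(r)\subseteq V_C$. This space has dimension at most $d$.

A *family* is a finite list of items, each with its own position. Put $e_0=1$ and $e_l=q-1$ for $l\in C$. The *load* $\ell_l$ is $e_l$ times the number of items containing $l$.

**Lemma C.4.** *Any family can be enlarged by at most $d^2$ copies of its items so that, for some $B\preceq C$, the following hold in general position:*

1. *the item spaces span a space containing $\ker\pi_B$;*
2. *their images under $\pi_B$ are independent;*
3. *every index in $C\setminus B$ occurs in some item.*

*Proof.* We first prove one step. If a family is dependent in general position, then at most $d$ added copies make its span contain $V_C$ or some $\ker\pi_{C\setminus\{l\}}$. Moreover, the index $0$ or $l$, respectively, occurs in an item.

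Choose an item whose space $Q$ meets the span of the others in general position. Call the remaining family $\mathcal G$. Whenever copying an item of $\mathcal G$ raises the general dimension of $Q\cap\operatorname{span}\mathcal G$, add that copy. This stops after at most $d$ additions.

Place $Q$ and two copies of the final $\mathcal G$ so that every subfamily has maximal rank. Let $H\ne0$ be the intersection of $Q$ with the span of the first copy. Add an item of the second copy, and then delete its counterpart in the first. Neither operation changes the dimension of the intersection, so neither changes $H$. Repeating this shows that $H$ lies in the span of the second copy.

With $Q$ and the first copy fixed, the second copy can range over a nonempty Zariski-open set. Let $\Omega$ be the set of positions where $\mathcal G$ has maximal rank. The span varies continuously on $\Omega$, so

$$
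H\subseteq\mathcal W:=\bigcap_{\Omega}\operatorname{span}\mathcal G .
$$

Let $g=\bigotimes_lg_l$, where each $g_l$ is invertible with unit column sums. Then $gW_l(r)=W_l(gr)$, so $g$ preserves $\Omega$ and $\mathcal W$. By continuity, $g\mathcal W\subseteq\mathcal W$ also for singular factors with unit column sums.

Take a nonzero $v=\sum_lv_l\in H$, decomposed along the summands $W_l$ of $Q$.

- If $v_0\ne0$, apply $\bigotimes_lr_l\mathbf 1^\top$. This shows that every product vector $r$ is in $\mathcal W$, so $\mathcal W=V_C$.
- Otherwise some $v_l\ne0$ with $l\in C$. Apply $r_{l'}\mathbf 1^\top$ on each factor $l'\ne l$, which kills the other components. On factor $l$, a matrix with unit column sums can send a given nonzero sum-zero vector to any sum-zero vector. The resulting tensors span $\ker\pi_{C\setminus\{l\}}$.

This proves the step.

Now start from $B=C$, where properties 1 and 3 hold. The images under $\pi_B$ form a family of the same kind in $V_B$. If it is dependent, apply the step there and copy the corresponding original items. Properties 1 and 3 then hold for $B\setminus\{l\}$ or for $\bot$. Property 2 holds after at most $|C|+1\le d$ rounds. ∎

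**Corollary C.5.** *The following hold in general position.*

*(a) Suppose $\sum_{l\in C\setminus B}\ell_l+d^3<\dim V_C-\dim V_B$ for all $B\prec C$. Then the item spaces are independent.*

*(b) Suppose all items lie in $C\setminus C^*$, and $\sum_{l\in B\setminus C^*}\ell_l>\dim V_B-\dim V_{C^*}$ whenever $C^*\prec B\preceq C$. Then, after at most $d^2$ copies are added, the family spans $\ker\pi_{C^*}$.*

*Proof.* Take the enlargement and $B$ from Lemma C.4.

(a) By properties 1 and 2, $\ker\pi_B$ is spanned by the summands $W_l$ of the items with $l\in C\setminus B$. Their total dimension is at most $\sum_{l\in C\setminus B}\ell_l+d^3$. This forces $B=C$, and property 2 gives the claim.

(b) Property 3 gives $B\succeq C^*$. The images in $V_B$ lie in the kernel of $V_B\to V_{C^*}$. If $B\ne C^*$, their total dimension exceeds that of the kernel, contradicting property 2. So $B=C^*$, and property 1 gives the claim. ∎

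**A balanced design.** If $\alpha$ is the point mass at $\mathbf b\in\mathcal A$, then

$$
L(\alpha,r)=\bigoplus_{\mathbf a\in\mathcal A}\mathbf 1_{\mathbf a}\otimes\bigoplus_{l\in\Gamma(\mathbf a,\mathbf b)}W_l(r). \tag{8}
$$

Here $0\in\Gamma(\mathbf a,\mathbf b)$ when $\mathbf a$ and $\mathbf b$ differ in at most one coordinate. An outcome $l$ belongs to it when $\mathbf a_{E_l}=\mathbf b_{E_l}$. A list of points $\mathbf b$ thus gives one family of items for each $\mathbf a$.

For $t>0$, give every point of $\mathcal A$ weight $t/q^I$. Round these weights with respect to the sets $\{\mathbf b:\mathbf b_{E_l}=\text{const}\}$, the Hamming balls of radius one, and $\mathcal A$ itself. Each point lies in at most $J+\delta_0+1\le d$ of these sets. We obtain a list of between $t-d$ and $t+d$ points. If each entry is used $R$ times, then for every $\mathbf a$ and $l$,

$$
\big|\ell_l-Rt\,\delta_l/q^I\big|\le R\,d\,e_l,\qquad\text{where }\sum_le_l\le d. \tag{9}
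$$

**Constants.** Write $K=K_j$ and $\gamma=K/q^{m_j}\le K$. Put

$$
\beta=d^2/\sqrt\gamma=\varepsilon_j/10\le1/10,\qquad M=\lceil\sqrt\gamma\,\rceil,\qquad M'=M+d^2 .
$$

Then $M'\le1.2\sqrt\gamma$, and

$$
M'\le(1+\beta)M,\qquad M'd^2+d^3<2\beta\gamma,\qquad M'd\le\beta K,\qquad 1\le\beta K. \tag{10}
$$

**Part (i).** Let $C$ attain (3). Taking $B=C\setminus\{j\}$ shows that $q^{|C|-1}\ge\gamma$. Hence $|C|\ge2$, and $\nu_B:=\dim V_C-\dim V_B\ge\gamma$ for every $B\prec C$.

Use the design with $t=(1-2\beta)K/M'$ and $R=M'$. By (3), $K(D_C-D_B)/q^I\le\nu_B$. So (9) and (10) give, for every $\mathbf a$,

$$
\sum_{l\in C\setminus B}\ell_l+d^3\le(1-2\beta)\nu_B+M'd^2+d^3<\nu_B .
$$

By Corollary C.5(a), the family at each $\mathbf a$ is independent in general position.

We next make room for one distinguished state. Fix a positive product vector $r_*$, and let $P=O(r_*)\oplus W^{(2)}(r_*)$. Its dimension is at most $d^2$. Suppose $P$ meets the span of an independent family in a nonzero vector. Deleting an item in which that vector has a nonzero component lowers the dimension of the intersection. After at most $d^2$ deletions, the intersection is zero.

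At least $M$ copies of each entry remain, and copies are interchangeable. So with $R=M$, the item spaces and $P$ are independent in general position. This holds for all $\mathbf a$ at once. By (8), the sum

$$
\mathbb R^{\mathcal A}\otimes P+\sum_uL(\alpha_u,r_u)
$$

is direct at these point masses $\alpha_u$. It is therefore direct at some positive product vectors.

Add a positive state $(\alpha_*,r_*)$, and list it first. Its space $L$ lies in $\mathbb R^{\mathcal A}\otimes O(r_*)$ and meets $W^{(2)}(\alpha_*)\otimes r_*$ only in zero. The hypotheses of Lemma C.3 follow. The number of states is at least

$$
M(t-d)\ge\frac{1-2\beta}{1+\beta}K-\beta K\ge(1-4\beta)K\ge(1-\varepsilon_j)K .
$$

Thus $(G_C,k)$ is rigid, and Lemma C.1 applies.

**Part (ii).** Now use all outcomes, with $t=(1+2\beta)K/M$ and $R=M$. By (9), the loads at every $\mathbf a$ satisfy

$$
\ell_l\ge\omega_l:=(1+2\beta)K\delta_l/q^I-Md\,e_l .
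$$

Define $f(\bot)=0$, and $f(B)=q^{|B|}-\omega_0-\sum_{l\in B}\omega_l$ for $B\subseteq[J]$. Let $C^*$ be maximal among the maximizers of $f$. Then

$$
\sum_{l\in B\setminus C^*}\omega_l>\dim V_B-\dim V_{C^*}\qquad\text{for all }B\succ C^*. \tag{11}
$$

We claim that $j\notin C^*$. By (3), every set $C\ni j$ has some $B\prec C$ with $N_C-N_B\le K(D_C-D_B)$. If $j\in C^*$, apply this repeatedly until $j$ is removed, and add the inequalities. We get $B\prec C^*$ with $j\notin B$ and $N_{C^*}-N_B\le K(D_{C^*}-D_B)$. Since $K\delta_j/q^I\ge\gamma$,

$$
f(B)-f(C^*)\ge2\beta K\delta_j/q^I-Md^2\ge2\beta\gamma-Md^2>0 .
$$

This contradicts the choice of $C^*$.

In each item, keep only the indices in $[J]\setminus C^*$. By (11) and Corollary C.5(b), the family at each $\mathbf a$ spans $\ker\pi_{C^*}$ after at most $d^2$ copies are added. Raising $R$ from $M$ to $M'$ supplies these copies for every $\mathbf a$ at once. By (8), for $(r_u)_u$ in general position,

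$$
\sum_u\ \sum_{l\in[J]\setminus C^*}L_l(\alpha_u,r_u)=\ker\Pi_{C^*}.
$$

The left side lies in this kernel for all product vectors. Equality therefore also holds at some positive product vectors, where the left side is the span of the outer derivatives. The number of states used, plus one, is at most

$$
M'(t+d)+1\le(1+\beta)(1+2\beta)K+2\beta K\le(1+\varepsilon_j)K\le k .
$$

Thus $(G,k)$ is $j$-saturated, and Lemma C.2 applies. ∎

## D Estimation

*Proof of Theorem 5.1.* Allow zero weights in the fits. There are finitely many candidate pairs, and each has a compact set of laws. The empirical table is within $O_p(n^{-1/2})$ of the truth. With probability tending to one, Step 1 therefore keeps exactly the pairs that can produce the true law.

By faithfulness, the closure of each such pair contains $\mathcal V(G_C,k)$. The candidate $(G_C,\min\{k,N_C\})$ produces the true law and has exactly this closure. By irreducibility, Step 2 keeps only pairs with this closure. If one of them is rigid, Lemma C.1 shows that it is $(G_C,k)$. Under Theorem 4.2(i) or 4.3(i), the proofs above give a set $C\ni j$ for which $(G_C,k)$ is rigid, so the procedure does not abstain.

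In that case, with probability tending to one, it fits the true pair on a fixed set $C$. By Lemma C.1, the only parameters of this pair with the true law are the relabelings of the truth. Compactness then gives consistency up to relabeling. By (R1), $\Phi$ is an embedding near the truth. The minimum-distance fit is thus locally a smooth function of the empirical table. Since (2) is a polynomial that is invariant under relabeling, the multinomial central limit theorem and the delta method finish the proof. ∎
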